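Claude

*Autonomous unpublished manuscript*

Statistics

# Invariant density estimation for interacting diffusions: sharp rates and the failure of time averages

**Abstract**

A system of $N$ particles in $\mathbb R^d$ with a known quadratic attraction is observed in equilibrium on $[0,T]$. The confining potential is a Lipschitz perturbation of a quadratic, of given smoothness, and is unknown on a fixed cube. Around each such potential we determine the local minimax Hellinger risk for the $Nd$-dimensional invariant density, up to constants independent of $N$ and $T$. One estimator attains it, with no assumption on the mixing rate. In an explicit family with $d=1$, the consistency threshold is $T\asymp1$, $\sqrt N$ or $N$, according as the system has one phase, is critical, or has two phases. When two symmetric nondegenerate phases coexist, estimators with a nonnegative kernel and a nonrandom bandwidth are not uniformly consistent for $T\le e^{cN}$, even for the law of one particle. Neither is any time average when $\log T=o(N^{1/3})$.

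**Résumé**

**Estimation de la densité invariante de diffusions en interaction.** Pour $N$ particules à l'équilibre, dont l'attraction quadratique est connue et le potentiel inconnu sur un cube, nous déterminons l'ordre du risque minimax local de Hellinger, uniformément en $N$ et en la durée d'observation.

## Version française abrégée

La densité invariante du système (1) est un mélange (2) de densités produit. La dispersion (3) de la loi mélangeante gouverne le risque de l'estimateur (6), qui est localement minimax (Propositions 2.1 et 2.3). En présence de deux phases symétriques non dégénérées, une durée $T\gg N$ suffit pour estimer la loi d'une particule. Aucune moyenne temporelle n'y parvient uniformément si $\log T=o(N^{1/3})$ (Proposition 3.1).

## 1. Invariant density estimation

Let $N\ge2$, $T\ge1$ and $n=NT$. We observe the stationary solution $X_t=(X_{1,t},\dots,X_{N,t})\in(\mathbb R^d)^N$ of

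$$
dX_{k,t}=-\big[\nabla U(X_{k,t})+\theta(X_{k,t}-\bar X_t)\big]dt+dW_{k,t},\qquad 0\le t\le T, \tag{1}
$$

where $\bar X_t=N^{-1}\sum_kX_{k,t}$ and the $W_k$ are independent Wiener processes.

This mean-field model (see [6]) is the last example in Bianchi's Note [3], where it is treated as a diffusion in $\mathbb R^{Nd}$. For fixed $N$ with $Nd>2$, the kernel estimators of [3] have pointwise mean-square error $O(T^{-4/(Nd+2)})$ for the density and $O(T^{-4/(Nd+4)})$ for the trend. The sharper results of [2,5,15] also concern a fixed dimension. Their constants depend on the mixing rate, which for (1) can be exponentially small in $N$. We ask how much can be gained by using the form of (1), and how long the system must be observed when $N$ is large.

We write $U=U_0+u$, with $U_0(y)=|y|^2+v(y)$, and assume:

(A1) $\theta>0$ and $v$ are known, and $v$ is smooth with bounded derivatives of every order $\ge1$;

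(A2) for an integer $s\ge2$, $u$ belongs to the class $\mathcal U(L)$ of $C^s$ functions that vanish outside $Q=[-1,1]^d$ and whose partial derivatives of orders $0,\dots,s$ are bounded by $L$.

The smoothness assumed in [3] is $s=3$. Positive constants $c,C$ may depend on $d,s,L,\theta,v$, but never on $N,T,u$. The same holds for the constants in $\asymp$. Coordinates in $\mathbb R^d$ are written $y^{(i)}$.

The invariant density $f_u$ is proportional to $\exp(-2\sum_kU(x_k)-\theta\sum_k|x_k-\bar x|^2)$. For $m\in\mathbb R^d$ put

$$
Z_u(m)=\int e^{-2U(y)-\theta|y-m|^2}dy,\qquad \rho_{u,m}(y)=\frac{e^{-2U(y)-\theta|y-m|^2}}{Z_u(m)},\qquad \mu_u=\frac{Z_u^N}{\int Z_u^N}.
$$

The identity $\sum_k|x_k-m|^2=\sum_k|x_k-\bar x|^2+N|\bar x-m|^2$ gives the classical Hubbard–Stratonovich representation (see [9])

$$
f_u=\int\rho_{u,m}^{\otimes N}\,\mu_u(m)\,dm. \tag{2}
$$

More precisely, let $M$ be the sum of $\bar X_0$ and an independent centered Gaussian vector with covariance $I/(2\theta N)$. Then $M$ has density $\mu_u$, and given $M=m$ the particles $X_{k,0}$ are independent with density $\rho_{u,m}$. The maximum points of $Z_u$ are the phases of the system.

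With $M'$ an independent copy of $M$, our rates are expressed through

$$
\Delta(u)=\mathbb E\min\Big\{1,\frac NT|M-M'|^2\Big\},\qquad
\psi(n)=\begin{cases}1/n,&d=1,\\ (\log n)/n,&d=2,\\ n^{-2s/(2s+d-2)},&d\ge3.\end{cases} \tag{3}
$$

We also set $r=e^{-2u}$, $\gamma_m=\rho_{0,m}$ and $z_u(m)=\int r\gamma_m$. Thus $Z_u=Z_0z_u$, $\rho_{u,m}=r\gamma_m/z_u(m)$ and $e^{-2L}\le z_u\le e^{2L}$.

**Lemma 1.1.** *Assume* (A1) *and* (A2).

(a) *The functions $\gamma_m(y)$ and $\nabla_m\gamma_m(y)$, and each of their derivatives in $y$, are bounded in $(y,m)$. In particular $|\nabla z_u|\le C$.*

(b) *There is a constant $R_0$ such that $\int_{|m|>R_0}(1+|m|^2)\mu_u\le e^{-2N}$.*

(c) *Let $\Delta^*(u)$ be the expectation in* (3) *restricted to $\{|M|,|M'|\le R_0\}$. Then $c/T\le\Delta^*(u)\le\Delta(u)\le C\Delta^*(u)$.*

*Proof.* Let $\tilde m=\theta m/(2+\theta)$ and $a=2\theta/(2+\theta)$, so that

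$$
2|y|^2+\theta|y-m|^2=(2+\theta)|y-\tilde m|^2+a|m|^2. \tag{4}
$$

Since $v$ is Lipschitz, $Z_0(m)\asymp e^{-a|m|^2-2v(\tilde m)}$ and $\gamma_m(y)\le Ce^{-|y-\tilde m|^2}$. Moreover $\nabla_m\gamma_m(y)=2\theta\big(y-\int y'\gamma_m(y')dy'\big)\gamma_m(y)$. Each derivative in (a) is therefore at most a polynomial in $|y-\tilde m|$ times $\gamma_m(y)$, and is bounded.

Integration over $Q$ gives $\int Z_u^N\ge e^{-CN}$. Hence $\mu_u(m)\le\exp\{N(C-a|m|^2/2)\}$, which proves (b).

The Gaussian part of $M$ gives $\mathbb P(|M-M'|\le c/\sqrt N)\le1/4$ for small $c$. With (b), this yields $\Delta^*\ge c/T$. By (b) again, $\Delta-\Delta^*\le8Ne^{-2N}/T\le C\Delta^*$. ∎

We now construct the estimators. Let $R\ge\sqrt d$ be a constant, fixed in Lemma 2.2, and let $Q'=(-2R,2R)^d$. Take $\zeta\in C_c^\infty(Q')$ with $0\le\zeta\le1$ and $\zeta=1$ on $\{|y|\le R\}$. Take $\zeta_0\in C_c^\infty(Q'\setminus Q)$ with integral one. Writing $\bar x_{-k}$ for the mean of the $x_l$, $l\ne k$, define

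$$
w_k(x)=\mathbf 1_{\{|\bar x_{-k}|\le R\}}\exp\Big(2U_0(x_k)+\theta\tfrac{N-1}N|x_k-\bar x_{-k}|^2\Big),\qquad
\nu(\varphi)=\frac1n\int_0^T\sum_{k=1}^N\varphi(X_{k,t})w_k(X_t)\,dt.
$$

The weight removes the interaction. Indeed $\sum_l|x_l-\bar x|^2-\frac{N-1}N|x_k-\bar x_{-k}|^2$ does not depend on $x_k$, so

$$
w_k(x)f_u(x)=r(x_k)D_k(x),\qquad\text{where $D_k$ does not depend on $x_k$.} \tag{5}
$$

We estimate $I(\varphi)=\int(r-1)\varphi$ by $\hat I(\varphi)=\nu(\zeta\varphi)/\nu(\zeta_0)-\int\zeta\varphi$. The functions $e_j(y)=(4R)^{-d/2}(\cos+\sin)\big(\pi j\cdot y/(2R)\big)$, $j\in\mathbb Z^d$, form an orthonormal basis of $L^2(Q')$. With $J=n^{1/(2s+d-2)}$, put

$$
\tilde r=1+\sum_{|j|\le J}\hat I(e_j)e_j,\qquad \hat z(m)=1+\hat I(\zeta\gamma_m).
$$

If $\nu(\zeta_0)=0$, or if $\hat z$ is not everywhere positive, we replace $\hat I$ by $0$. Let $\hat r$ be $\tilde r$ truncated to $[e^{-2L},e^{2L}]$ on $Q$, and $\hat r=1$ elsewhere. Define the probability densities

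$$
\hat\rho_m\propto\hat r\gamma_m,\qquad
\hat\mu(m)\propto\big(Z_0(m)\hat z(m)\big)^N\mathbf 1_{\{|m-\bar X_0|\le\sqrt{T/N}\}},\qquad
\hat f_k=\int\hat\rho_m^{\otimes k}\,\hat\mu(m)\,dm. \tag{6}
$$

Here $\hat f_k$ estimates the $k$-particle marginal $f_{u,k}$ of $f_u=f_{u,N}$. The indicator discards phases that are too distant for their weights to be estimated.

The unknown part $\nabla u$ of the trend is estimated by a quotient, as in [3]. We let $\hat b=-\nabla\tilde r/(2\hat r)$ on $Q$, with each component truncated to $[-L,L]$.

The weights are in the spirit of histogram reweighting [10] and interaction screening [17]. For discrete spins, it is known that parameters can be learned without mixing, from the dynamics [4] or from metastable samples [11]. For interacting diffusions, [8] gives minimax rates for the trend and the mean-field density at fixed $T$, while [1] lets $N,T\to\infty$ under a convexity condition that excludes several phases. We know of no earlier minimax rate for $f_u$ that holds across a phase transition.

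## 2. Mean-square behavior

Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The next proposition bounds the risk at every potential.

**Proposition 2.1.** *Under* (A1), *for all $u\in\mathcal U(L)$, $N\ge2$, $T\ge1$ and $1\le k\le N$,*

$$
\mathbb E_uH^2(\hat f_k,f_{u,k})\le C\min\{1,\ \Delta(u)+k\,\psi(NT)\},\qquad
\mathbb E_u\|\hat b-\nabla u\|^2_{L^2(Q)}\le C(NT)^{-\frac{2(s-1)}{2s+d-2}}.
$$

The rate $\psi(NT)$ is the one known for a single $d$-dimensional diffusion observed for a time $NT$ (see [2,5]). The term $\Delta(u)$ is the cost of weighing the phases. It is at most $2\chi/T$, where $\chi=N\,\mathbb E|M-\mathbb EM|^2$ is the susceptibility. By Lemma 1.1(b), $\chi\le CN$, however slowly the system mixes.

We need some facts about $H$. The law of $M$ given $X_0$ does not depend on $u$, so $H(f_u,f_{u'})$ equals the distance between the two laws of $(X_0,M)$. Hence

$$
H^2(f_u,f_{u'})=H^2(\mu_u,\mu_{u'})+\int H^2(\rho_{u,m}^{\otimes N},\rho_{u',m}^{\otimes N})\sqrt{\mu_u\mu_{u'}}\,dm. \tag{7}
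$$

For two arbitrary mixtures, the same formula holds with $\le$. For products,

$$
H^2(p^{\otimes k},q^{\otimes k})=2-2\big(1-H^2(p,q)/2\big)^k\asymp\min\{1,kH^2(p,q)\}.
$$

Finally, if $p$ is a density and $q\ge0$ has a finite positive integral, the triangle inequality gives

$$
H\big(p,\,q/\textstyle\int q\big)\le2\|\sqrt p-\sqrt q\|_2. \tag{8}
$$

In particular $H(\rho_{u,m},\hat\rho_m)\le C\|r-\hat r\|_2$ uniformly in $m$, and likewise for two potentials.

**Lemma 2.2.** *Let $\xi_j=\nu(\zeta e_j)-\nu(\zeta_0)\int\zeta e_jr$. If $R$ is a sufficiently large constant, then for all real $t$ and all $j$,*

$$
\mathbb E_ue^{t\xi_j}\le\exp\frac{Ct^2}{n(1+|j|)^2},\qquad \mathbb P_u\big(\nu(\zeta_0)<c\big)\le Ce^{-cn}.
$$

*Proof.* We use the Feynman–Kac bound (see [18]): for bounded measurable $V$,

$$
\frac1T\log\mathbb E_u\exp\int_0^TV(X_\tau)\,d\tau\le\sup\Big\{\int V\phi^2f_u-\frac12\int|\nabla\phi|^2f_u:\ \phi\in C_c^\infty,\ \int\phi^2f_u=1\Big\}. \tag{9}
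$$

We have $\xi_j=\nu(\varphi_j)$, where $\varphi_j=\zeta e_j-\zeta_0\int\zeta e_jr$ satisfies $\int\varphi_jr=0$. For $F\in C^1(\mathbb R^d)$,

$$
\Big|\int\varphi_jrF\Big|\le\frac C{1+|j|}\int_{Q'}|\nabla F|.
$$

To see this, subtract from $F$ its mean on $Q'$, so that $\int_{Q'}|F|\le C\int_{Q'}|\nabla F|$ by the Poincaré inequality. If $j\ne0$, integrate by parts once in $\int\zeta re_jF$ and in $\int\zeta re_j$.

Apply this inequality to $F=\phi^2$ in the variable $x_k$. Using (5), and $D_k\le Cf_u$ for $x_k\in Q'$, we obtain

$$
\Big|\sum_k\int\varphi_j(x_k)w_k\phi^2f_u\Big|\le\frac C{1+|j|}\sum_k\int|\phi||\nabla_{x_k}\phi|f_u\le\frac{C\sqrt N}{1+|j|}\Big(\int|\nabla\phi|^2f_u\Big)^{1/2}.
$$

For $V=(t/n)\sum_k\varphi_j(x_k)w_k$, the supremum in (9) is thus at most $Ct^2Nn^{-2}(1+|j|)^{-2}$. This proves the first claim.

Since $-2y\cdot\nabla U(y)\le-3|y|^2+C$ and $\sum_kx_k\cdot(x_k-\bar x)\ge0$, Itô's formula gives

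$$
\int_0^T|X_t|^2dt\le|X_0|^2+Cn+\Big(2\int_0^TX_t\cdot dW_t-2\int_0^T|X_t|^2dt\Big).
$$

The exponential of the bracket has mean at most one. Also $f_u(x)\le e^{CN}\prod_ke^{-2U(x_k)}$, so $\mathbb Ee^{|X_0|^2}\le e^{CN}$. Therefore $\int_0^T|X_t|^2dt\le C_1n$ with probability at least $1-2e^{-n}$, where $C_1$ does not depend on $R$.

Choose $R^2\ge4C_1$. As $\sum_k|\bar x_{-k}|^2\le|x|^2$, on this event at least half of the pairs $(k,t)$ satisfy both $|X_{k,t}|\le R$ and $|\bar X_{-k,t}|\le R$. Hence $\nu(\zeta)\ge c$. Since $e_0$ is constant, $\nu(\zeta_0)\int\zeta r=\nu(\zeta)-\xi_0/e_0$, and the second claim follows from the first. ∎

*Proof of Proposition 2.1.* Let $\Xi=\sqrt n\sum_j(1+|j|)^{-d}|\xi_j|$. Lemma 2.2 and the triangle inequality for the sub-Gaussian norm give $\mathbb Ee^{c\Xi^2}\le2$. For a small constant $c'$, the event $\Omega=\{\nu(\zeta_0)\ge c,\ \Xi\le c'\sqrt n\}$ has probability at least $1-Ce^{-cn}$. The losses are bounded, so $\Omega^c$ contributes at most $C/n$ to each risk.

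On $\Omega$ we have $\hat I(e_j)-I(e_j)=\xi_j/\nu(\zeta_0)$. By Lemma 1.1(a), the coefficients of $\zeta\gamma_m$ in the basis $(e_j)$, and their gradients in $m$, are at most $C(1+|j|)^{-d-1}$. Since $z_u(m)=1+I(\zeta\gamma_m)$,

$$
\sup_m\big(|\hat z-z_u|+|\nabla\hat z-\nabla z_u|\big)\le C\,\Xi/\sqrt n. \tag{10}
$$

For small $c'$ this gives $\hat z\ge z_u/2$, so $\hat I$ is not replaced by $0$ on $\Omega$.

By (A2), $\sum_j|j|^{2s}I(e_j)^2\le C$. With norms taken on $Q'$,

$$
\mathbb E\mathbf 1_\Omega\|\tilde r-r\|_2^2\le\sum_{|j|\le J}\frac C{n(1+|j|)^2}+CJ^{-2s}\le C\psi(n),\qquad
\mathbb E\mathbf 1_\Omega\|\nabla\tilde r-\nabla r\|_2^2\le C\Big(\frac{J^d}n+J^{2-2s}\Big).
$$

On $Q$ we have $|\hat b-\nabla u|\le C(|\nabla\tilde r-\nabla r|+|\tilde r-r|)$, which proves the bound for the trend. For the density,

$$
H^2(\hat f_k,f_{u,k})\le H^2(\hat\mu,\mu_u)+Ck\|\hat r-r\|_2^2,
$$

so it remains to bound the first term.

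Put $\Lambda=\sqrt{N/T}$ and $\ell=N\log(\hat z/z_u)$. By (10), $|\nabla\ell|\le C\Xi\Lambda$ on $\Omega$. By Fubini's theorem, there is a nonrandom $m_0$ with $\mathbb E\min\{1,\Lambda^2|M-m_0|^2\}\le\Delta(u)$. Since $\Lambda^2\mathbb E|M-\bar X_0|^2\le C/T$, Lemma 1.1(c) gives

$$
\mathbb P\big(\Lambda|\bar X_0-m_0|>1/2\big)\le8\Delta(u)+C/T\le C\Delta(u).
$$

Suppose that $\Omega$ holds and $\Lambda|\bar X_0-m_0|\le1/2$. Let $B$ be the ball in (6). Then $\hat\mu$ is proportional to $q=\mu_ue^{\ell-\ell(m_0)}\mathbf 1_B$. The quantity $\Lambda|m-m_0|$ is at most $3/2$ on $B$ and at least $1/2$ off $B$. In both cases

$$
\big|\sqrt{q/\mu_u}-1\big|\le Ce^{C\Xi}\min\{1,\Lambda|m-m_0|\}.
$$

By (8), $H^2(\hat\mu,\mu_u)\le Ce^{C\Xi}\Delta(u)$. As $\mathbb Ee^{C\Xi}$ is bounded, the proof is complete. ∎

We next show that the bounds for $f_u$ and $\nabla u$ cannot be improved near any potential. For $0<\eta\le1$, consider the neighborhood, which depends on $N$ and $T$,

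$$
\mathcal V(u)=\{u':\ u'-u\in\mathcal U(\eta),\ \Delta(u')\le4\Delta(u)\}.
$$

**Proposition 2.3.** *Under* (A1), *for all $u\in\mathcal U(L)$, $N\ge2$ and $T\ge1$,*

$$
\inf_{\tilde f}\sup_{u'\in\mathcal V(u)}\mathbb E_{u'}H^2(\tilde f,f_{u'})\asymp\min\{1,\ \Delta(u)+N\psi(NT)\},
$$

$$
\inf_{\tilde b}\sup_{u'\in\mathcal V(u)}\mathbb E_{u'}\|\tilde b-\nabla u'\|^2_{L^2(Q)}\asymp(NT)^{-\frac{2(s-1)}{2s+d-2}}.
$$

*The infima are over all estimators based on the whole trajectory. The constants may also depend on $\eta$.*

*Proof.* The upper bounds follow from Proposition 2.1 with $L+1$ in place of $L$.

For the lower bounds, let $\|\cdot\|_{1,2}$ be the Sobolev norm of order one. If $u_1,u_2\in\mathcal U(L+1)$ and $r_i=e^{-2u_i}$, the Poincaré inequality on $Q$ gives $\|\nabla u_1-\nabla u_2\|_2\asymp\|r_1-r_2\|_{1,2}$. To compare the laws of the trajectories, change first the initial law and then the drift. The one-particle marginals are bounded, so Girsanov's theorem and Pinsker's inequality give

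$$
\mathrm{TV}(\mathbb P_{u_1},\mathbb P_{u_2})\le H(f_{u_1},f_{u_2})+C\sqrt n\,\|r_1-r_2\|_{1,2}. \tag{11}
$$

We use Assouad's lemma in the following form (see [16]). Suppose that the hypotheses are indexed by $\omega\in\{0,1\}^{\mathcal I}$, and that neighbors are at total variation distance at most $1/2$. If the squared distance between the targets is at least $\sum_\lambda\beta_\lambda|\omega_\lambda-\omega'_\lambda|$, then the minimax squared risk is at least $\sum_\lambda\beta_\lambda/16$. Below, $\alpha>0$ is small.

*Step 1: the term $\Delta(u)$.* Let $h\ge0$ be a nonzero smooth function supported in $\{|y|<1/4\}$. Let $y_0=0$, and let $y_i$ be half the $i$th basis vector. Put

$$
g_i(y)=h(y-y_i)e^{2U_0(y)+\theta|y|^2},\qquad \phi_i(m)=\frac{\int g_i\gamma_m}{z_u(m)},\qquad 0\le i\le d.
$$

A translation shows that $\phi_i(m)=e^{\theta m^{(i)}}\phi_0(m)$ for $i\ge1$. On $\{|m|\le R_0\}$ all the $\phi_i$ lie between two positive constants. Hence $|m-m'|\le C\max_i|\phi_i(m)-\phi_i(m')|$ on this ball.

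Define $u_i'$ by $e^{-2u_i'}=r+\varepsilon g_i$, with $\varepsilon=\alpha/\sqrt n$. Then $\mu_{u_i'}=\mu_ue^{\ell_i}$, where $\ell_i=N\log(1+\varepsilon\phi_i)+\mathrm{const}$. On the same ball,

$$
\max_i|\ell_i(m)-\ell_i(m')|\ge c\alpha\sqrt{N/T}\,|m-m'|.
$$

Moreover,

$$
H^2(\mu_u,\mu_{u_i'})=\mathbb E\big(1-e^{\ell_i(M)/2}\big)^2\ge c\,\mathbb E\min\{1,\ell_i(M)^2\}\ge\frac c4\,\mathbb E\min\{1,|\ell_i(M)-\ell_i(M')|^2\}.
$$

Sum over $i$, and use (7) and Lemma 1.1(c). For some $i$ we get $H^2(f_u,f_{u_i'})\ge c_1\alpha^2\Delta(u)$, where we may take $c_1\le1/2$. By continuity, we can decrease $\varepsilon$ until equality holds. Call the resulting potential $u'$.

The triangle inequality in $L^2$ gives

$$
\sqrt{\Delta(u')}\le\sqrt{\Delta(u)}+H(\mu_u^{\otimes2},\mu_{u'}^{\otimes2})\le2\sqrt{\Delta(u)}.
$$

Thus $u'\in\mathcal V(u)$ if $\alpha$ is a small constant. By (11), $\mathrm{TV}(\mathbb P_u,\mathbb P_{u'})\le C\alpha\le1/2$. These two hypotheses give the lower bound $c\Delta(u)$. This settles the density when $d=1$, since then $N\psi(n)=1/T\le C\Delta(u)$.

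*Step 2: the nonparametric terms.* Take compactly supported orthonormal wavelets $\Psi_\lambda$ of class $C^s$, with $q$ vanishing moments (see [12]). Write $|\lambda|$ for the level. At each level $j\ge j_0$, the number of wavelets supported in $Q$ is of order $2^{jd}$, and their supports have bounded overlap. At these levels $\|\sum t_\lambda\Psi_\lambda\|_{1,2}^2\asymp\sum4^{|\lambda|}t_\lambda^2$.

Let $j_1$ be the least integer $\ge2j_0$ with $2^{j_1}\ge J$. Let $\mathcal I$ index the wavelets supported in $Q$ with $j_1/2\le|\lambda|\le j_1$. Define

$$
e^{-2u_\omega}=r_\omega=r+\sum_{\lambda\in\mathcal I}\omega_\lambda t_\lambda\Psi_\lambda,\qquad t_\lambda=\alpha\,2^{-|\lambda|}n^{-1/2}.
$$

The $C^s$ norm of $r_\omega-r$ is at most $C\alpha n^{-1/2}J^{s-1+d/2}=C\alpha$.

By Lemma 1.1(a), $|\int\Psi_\lambda\gamma_m|\le C2^{-|\lambda|(q+d/2)}$. All levels in $\mathcal I$ satisfy $2^{|\lambda|}\ge\sqrt J$. For a large fixed $q$ we therefore have $\sup_m|z_{u_\omega}-z_u|\le C\alpha/n$, and so $|\log(\mu_{u_\omega}/\mu_u)|\le C\alpha$. For small $\alpha$, it follows that $1/2\le\mu_{u_\omega}/\mu_u\le2$ and $u_\omega\in\mathcal V(u)$.

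If $\omega$ and $\omega'$ differ only at $\lambda$, (7) gives $H^2(f_{u_\omega},f_{u_{\omega'}})\le C\alpha^2+CNt_\lambda^2\le C\alpha^2$. By (11), the total variation distance is at most $1/2$ for all $\alpha$ up to some constant $\alpha_0$. With $\alpha=\alpha_0$, Assouad's lemma bounds the risk for the trend below by $c\sum4^{|\lambda|}t_\lambda^2\asymp J^d/n$. This is the stated rate.

Now let $d\ge2$, so that $\sum t_\lambda^2\asymp\alpha^2\psi(n)$. Take $\alpha=\alpha_0\min\{1,(N\psi(n))^{-1/2}\}$, so that $N\|r_\omega-r_{\omega'}\|_2^2\le C$. For $|m|\le R_0$ we have $\rho_{u_\omega,m}\ge c$ on $[-2,2]^d$, and

$$
H_m^2:=H^2(\rho_{u_\omega,m},\rho_{u_{\omega'},m})=\int\Big(1-\tau\sqrt{r_{\omega'}/r_\omega}\Big)^2\rho_{u_\omega,m},\qquad \tau^2=\frac{z_{u_\omega}(m)}{z_{u_{\omega'}}(m)}.
$$

The integral outside $Q$ gives $|1-\tau|\le CH_m$. The integral over $Q$ then gives $\|r_\omega-r_{\omega'}\|_2\le CH_m$. By (7) and Lemma 1.1(b),

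$$
H^2(f_{u_\omega},f_{u_{\omega'}})\ge cN\sum_\lambda t_\lambda^2|\omega_\lambda-\omega'_\lambda|.
$$

Assouad's lemma yields the lower bound $c\min\{1,N\psi(n)\}$. Together with Step 1, this completes the proof. ∎

## 3. Behavior of time averages

The density estimators of [2,3,5] are time averages. Their values, and their integrals over fixed sets, have the form

$$
A=\frac1T\int_0^T\Phi(X_t)\,dt. \tag{12}
$$

We allow $\Phi$ to be any bounded measurable real function on $\mathbb R^{Nd}$, nonrandom but depending on $N$ and $T$. We assume that two phases coexist:

(A3) $v$ is even in $y^{(1)}$, and on $\{m^{(1)}\ge0\}$ the function $\log Z_0$ has a unique maximum point $m_+$, with $m_+^{(1)}>0$ and a negative definite Hessian.

Fix a nonzero smooth $g$ supported in $Q$, odd in $y^{(1)}$ and nonnegative for $y^{(1)}>0$. In this section constants may also depend on $g$, and the index $\varepsilon$ refers to the potential $u=-\varepsilon g/2$. The quantity to estimate is the probability that one particle lies in a half-space, $p(\varepsilon)=\mathbb P_\varepsilon(X_{1,0}^{(1)}>0)$.

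**Proposition 3.1.** *Under* (A1) *and* (A3), *there are $c_0,\delta>0$ with the following property. If $T=T_N$ and $\Phi=\Phi_N$ satisfy*

$$
1\le T\le e^{c_0N}\qquad\text{and}\qquad\log\min\{T,\ 1+\|\Phi\|_\infty\}=o(N^{1/3}),
$$

*then the time average* (12) *satisfies*

$$
\liminf_{N\to\infty}\ \sup_{0\le\varepsilon\le N^{-1/3}}\mathbb E_\varepsilon\big(A-p(\varepsilon)\big)^2\ge\delta^2.
$$

Thus every time average fails when $\log T=o(N^{1/3})$, and in particular for polynomial $T$. For the estimator of [3], the mass of a half-space corresponds to $0\le\Phi\le1$, whatever the nonrandom bandwidth. The same holds for its $d$-dimensional version pooled over the particles. Both fail for all $T\le e^{c_0N}$.

In contrast, by Proposition 2.1, $\hat f_1$ estimates $p(\varepsilon)$ with mean-square error at most $C(N/T+\psi(NT))$. This tends to zero as soon as $T/N\to\infty$.

The proof shows that, within one phase, the mean of $\Phi$ is an analytic function of $\varepsilon$. It cannot follow the change in the weights of the phases, which occurs on the scale $1/N$. Complex analysis has been used in a related way, also with an exponent $1/3$, to limit mean-based trace reconstruction [7,13]. We do not claim that $1/3$ is optimal here.

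*Proof.* *Step 1: the two phases.* Let $*$ denote the reflection of the first coordinate. By (A3), (4) and Laplace's method, $\mu_0$ converges weakly to the uniform law on $\{m_+,m_+^*\}$, and

$$
\mu_0(m)\le CN^{d/2}e^{-cN|m-m_+|^2}\qquad\text{for }m^{(1)}\ge0. \tag{13}
$$

If $m^{(1)},y^{(1)}>0$, then $\gamma_m(y)>\gamma_m(y^*)=\gamma_{m^*}(y)$. Consequently

$$
g_+=\int g\gamma_{m_+}>0,\qquad p_+=\int_{y^{(1)}>0}\gamma_{m_+}>\frac12,
$$

and $\mu_\varepsilon(m)\ge\mu_\varepsilon(m^*)$ whenever $\varepsilon\ge0$ and $m^{(1)}>0$.

For fixed $t$, $(\int e^{tg/N}\gamma_m)^N$ converges to $\exp(t\int g\gamma_m)$, uniformly in $m$. Hence

$$
p(t/N)\longrightarrow\tfrac12+\big(p_+-\tfrac12\big)\tanh(tg_+). \tag{14}
$$

Let $\kappa(x)=\mathbb P(M^{(1)}>0\mid X_0=x)$. This is the standard normal distribution function evaluated at $\sqrt{2\theta N}\,\bar x^{(1)}$. By the above, $\mathbb E_\varepsilon\kappa\ge1/2$ for $\varepsilon\ge0$; here and below, functions of $x$ are evaluated at $X_0$. For complex $\varepsilon$ put

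$$
Y_\varepsilon(x)=\exp\Big(\varepsilon\sum_k\big(g(x_k)-g_+\big)\Big),\qquad G(\varepsilon)=\mathbb E_0[\Phi\kappa Y_\varepsilon],\qquad G_1(\varepsilon)=\mathbb E_0[\kappa Y_\varepsilon].
$$

The function $G$ is entire, and $G/G_1=\mathbb E_\varepsilon[\Phi\kappa]/\mathbb E_\varepsilon\kappa$ for real $\varepsilon$. Conditioning on $M$ gives

$$
G_1(\varepsilon)=\int_{m^{(1)}>0}\Big(\int e^{\varepsilon(g-g_+)}\gamma_m\Big)^N\mu_0(m)\,dm.
$$

For real $\varepsilon$, Hoeffding's lemma bounds the inner integral by $\exp(C|\varepsilon||m-m_+|+C\varepsilon^2)$. With (13), we obtain

$$
G_1(\varepsilon)\le Ce^{CN\varepsilon^2}\quad(\varepsilon\in\mathbb R),\qquad G_1(t/N)\to\tfrac12\quad(t\in\mathbb R). \tag{15}
$$

Next, $|\nabla\kappa|^2\le C\exp(-\theta N(\bar x^{(1)})^2)$. So $\mathbb E_0|\nabla\kappa|^2$ is at most $C$ times the density of $M^{(1)}$ at zero, which is at most $Ce^{-cN}$ by (13). For $|\varepsilon|\le N^{-1/3}$, both $|Y_\varepsilon|^2$ and, when $\varepsilon$ is real, $f_\varepsilon/f_0$ are at most $e^{CN^{2/3}}$. There is therefore $c_0>0$ such that, for these $\varepsilon$ and large $N$,

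$$
\mathbb E_0|Y_\varepsilon\nabla\kappa|^2\le e^{-c_0N},\qquad \mathbb E_\varepsilon|\nabla\kappa|^2\le e^{-c_0N}\quad(\varepsilon\text{ real}). \tag{16}
$$

*Step 2: bounds on $G$.* Let $\phi$ be a bounded complex $C^1$ function with bounded gradient. For real $\varepsilon$ and $\tau$,

$$
\big|\mathbb E_\varepsilon[(\Phi-\tau)\phi]\big|^2\le\mathbb E_\varepsilon(A-\tau)^2\cdot\mathbb E_\varepsilon\big(|\phi|^2+T|\nabla\phi|^2\big). \tag{17}
$$

Indeed, the generator $\mathcal L$ is self-adjoint in $L^2(f_\varepsilon)$, with Dirichlet form $\frac12\mathbb E_\varepsilon|\nabla\phi|^2$. By stationarity, $\mathbb E_\varepsilon(A-\tau)^2=\langle\Phi-\tau,K(-T\mathcal L)(\Phi-\tau)\rangle$, where

$$
K(y)=\frac{2(y-1+e^{-y})}{y^2}\ge\frac2{2+y}\qquad(y\ge0).
$$

The spectral theorem and the Cauchy–Schwarz inequality give (17).

Set $\delta=(p_+-1/2)/10$. Suppose that, along a subsequence, the supremum in the proposition is at most $\delta^2$. From now on $N$ is large and belongs to this subsequence. Apply (17) with $\phi=\kappa$ and $\tau=p(\varepsilon)$. By (16), $T\le e^{c_0N}$ and $\mathbb E_\varepsilon\kappa\ge1/2$,

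$$
\big|G(\varepsilon)/G_1(\varepsilon)-p(\varepsilon)\big|\le4\delta,\qquad0\le\varepsilon\le N^{-1/3}. \tag{18}
$$

For complex $|\varepsilon|\le N^{-1/3}$ we have two bounds. First, (15) gives $|G(\varepsilon)|\le C\|\Phi\|_\infty e^{CN|\varepsilon|^2}$. Second, apply (17) under $\mathbb P_0$, with $\tau=0$ and $\phi=\kappa Y_\varepsilon$. Here $\mathbb E_0A^2\le4$, $|Y_\varepsilon|^2=Y_{2\operatorname{Re}\varepsilon}$ and $|\nabla Y_\varepsilon|^2\le CN|\varepsilon|^2|Y_\varepsilon|^2$. So (15) and (16) give $|G(\varepsilon)|\le C\sqrt Te^{CN|\varepsilon|^2}$.

Let $B_N=\min\{T,1+\|\Phi\|_\infty\}$. These bounds, with (15) and (18), show that for some constant $C_2$,

$$
|G(\varepsilon)|\le C_2e^{C_2N\varepsilon^2}\ \text{ on }[0,N^{-1/3}],\qquad
|G(\varepsilon)|\le C_2B_Ne^{C_2N|\varepsilon|^2}\ \text{ on }\{|\varepsilon|\le N^{-1/3}\}.
$$

*Step 3: $G$ is asymptotically constant on the scale $1/N$.* Consider the entire function

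$$
F_N(t)=C_2^{-1}G(t/N)\,e^{-C_2t^2/N}.
$$

Fix $0<\alpha\le1$ and let $\varrho=\alpha N^{2/3}$. Then $|F_N|\le1$ on $[0,\varrho]$, and $\log|F_N|\le\log B_N+2C_2\alpha^2N^{1/3}$ on $\{|t|\le\varrho\}$.

The square root maps the disc slit along $[0,\varrho]$ onto a half-disc. This shows that the harmonic measure of the circle, seen from $t$ in the slit disc, is at most $\frac4\pi\arctan\sqrt{|t|/\varrho}\le2\sqrt{|t|/\varrho}$. The maximum principle for $\log|F_N|$, that is, the two-constants theorem (see [14]), gives

$$
\log|F_N(t)|\le2\sqrt{|t|/\alpha}\,\big(N^{-1/3}\log B_N+2C_2\alpha^2\big),\qquad|t|<\varrho.
$$

By assumption $N^{-1/3}\log B_N\to0$, so the $F_N$ are locally bounded and form a normal family on $\mathbb C$. Any limit $F$ satisfies $\log|F(t)|\le4C_2\alpha^{3/2}|t|^{1/2}$ for every $\alpha$. Thus $|F|\le1$, and $F$ is constant by Liouville's theorem.

It follows that $G(t/N)-G(0)\to0$ for every $t>0$. By (15) and (18),

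$$
\limsup_N|p(t/N)-p(0)|\le8\delta.
$$

By (14), this difference tends to $10\delta\tanh(tg_+)$. For large $t$ we have a contradiction. ∎

## 4. Examples

Take $v(y)=-\frac12\log\cosh(\beta y^{(1)})$ with $\beta\ge0$. The case $\beta=0$ is the quadratic potential suggested in [3]. By (4),

$$
Z_0(m)\propto\exp\Big(-\frac{2\theta|m|^2}{2+\theta}\Big)\cosh\frac{\beta\theta m^{(1)}}{2+\theta}.
$$

Let $\beta_c=2\sqrt{1+2/\theta}$. For $\beta<\beta_c$, the only maximum of $\log Z_0$ is at zero and is nondegenerate. For $\beta=\beta_c$, it is quartic in $m^{(1)}$. For $\beta>\beta_c$, assumption (A3) holds.

Put $\sigma_N=N^{-1/2}$, $N^{-1/4}$ and $1$ in these three cases. At $u=0$, Laplace's method shows that $M/\sigma_N$ has bounded second moment and converges in law to a nonconstant vector. Hence $\Delta(0)\asymp\min\{1,N\sigma_N^2/T\}$.

Proposition 2.3 then gives the following necessary and sufficient conditions for the local minimax risk of the $N$-particle density at $u=0$ to tend to zero. We take $s=3$.

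| Regime | Order of $\Delta(0)$ | Condition for $d=1$ | Condition for $d=3$ |
|---|---|---|---|
| $\beta<\beta_c$ | $1/T$ | $T\to\infty$ | $T/N^{1/6}\to\infty$ |
| $\beta=\beta_c$ | $\min\{1,\sqrt N/T\}$ | $T/\sqrt N\to\infty$ | $T/\sqrt N\to\infty$ |
| $\beta>\beta_c$ | $\min\{1,N/T\}$ | $T/N\to\infty$ | $T/N\to\infty$ |

In all three regimes, the minimax mean-square rate for $\nabla u$ is $(NT)^{-4/(d+4)}$. The phase transition thus changes the difficulty of estimating the density, and leaves the rate for the trend unchanged.

Finally, let $v$ be any function satisfying (A1) and (A3). Then $\Delta(0)\asymp\min\{1,N/T\}$, while $\Delta(u)\le C\min\{1,N/T\}$ on all of $\mathcal U(L)$. Proposition 2.1, and Proposition 2.3 with $\eta=\min\{1,L\}$, give the global rate

$$
\inf_{\tilde f}\sup_{u\in\mathcal U(L)}\mathbb E_uH^2(\tilde f,f_u)\asymp\min\Big\{1,\ \frac NT+N\psi(NT)\Big\}.
$$

For $d\le2s+2$, the whole invariant density can therefore be estimated consistently, uniformly on $\mathcal U(L)$, exactly when $T/N\to\infty$. By Proposition 3.1, the kernel estimator of [3] needs a time exponential in $N$, even for the law of one particle.
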